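# Vanishing tracking error variance in platoons over Gaussian channels through index-dependent nonlinear control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the tracking error variance can be in a predecessor-following platoon with time headway $h$. The vehicles are discrete-time double integrators of relative degree $\tau$ that send their positions over white Gaussian noise channels of variance $P_d$. The platoon starts in formation, only the leader manoeuvres, and we require $\mathcal L_2$-mean $\mathcal L_\infty$-variance string stability with mean gain $\gamma$. Linear controllers, even heterogeneous and time-varying ones, need $h>\tau$, and their peak variance averaged along the string is asymptotically at least $P_d/(h-\tau)$. This floor is due to linearity. For every $h\ge\tau$ and all large $\gamma$, we construct nonlinear controllers, which use the vehicle index and a common clock, such that the $i$-th error has variance $O(P_d\ln(\gamma i)/\sqrt{\gamma i})$ at all times and for all manoeuvres. No design works for $h<\tau$, and for large $\gamma$ none has average peak variance below $P_d/(24\sqrt{\gamma N})$ over the first $N$ vehicles. Thus the headway condition is exact, and the average variance is optimal up to the logarithm.

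*Key words:* Stochastic string stability, Vehicular platooning, Additive noise channels, Nonlinear control, Fundamental limitations.

## 1 Introduction

When the vehicles of a platoon exchange their positions over noisy links, each link injects a perturbation that travels down the string. Following the numerical study [2], Vargas, Gordon, Peters and Maass [1] introduced $\mathcal L_p$-mean $\mathcal L_q$-variance string stability to describe this situation, and analysed identical linear time-invariant (LTI) vehicles. They found that the stationary error variance increases with the vehicle index towards

$$\left(\|S/M\|_2^2-1\right)P_d. \tag{1}$$

Here $S$ is the sensitivity, $M$ is a spectral factor of $1-|T|^2$, and $T$ is the closed-loop transfer function. Their definition is not tied to any class of controllers. It is therefore natural to ask whether a positive limit such as (1) is a price of string stability itself, or only of the controllers used.

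The classical limitations for vehicle strings concern the amplification of deterministic disturbances by linear controllers [3,4]. The impossibility result [5] covers nonlinear controllers, but assumes that they are identical and that disturbances act along the string. In the opposite direction, Pates [6] removes deterministic amplification with linear controllers whose bandwidths shrink along the string. None of these works determines the least error variance caused by channel noise.

It is known since Witsenhausen [7] that nonlinear controllers can outperform linear ones by signalling through the plant, even by an unbounded factor [8]. For a chain of memoryless stages, Lipsa and Martins [9] and Polyanskiy and Wu [10] obtain such gaps. In [10], rare large amplitudes slow down the loss of information, although the information is eventually lost. The speed of information along a chain of relays is studied in [11,12]. In particular, [12] gives a linear scheme with feedback that advances $P/(1+P)$ Gaussian links per step at signal-to-noise ratio $P$. A platoon differs from these models in that the transmitted signal is the physical position. It must follow manoeuvres of any size, with a variance bound that does not depend on the manoeuvre.

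We consider Gaussian noise, zero initial conditions, and a gain $\gamma$ from the leader's acceleration to the mean errors. Our contributions are the following.

(1) We show that every linear design has a variance floor of at least $P_d/(h-\tau)$, where $\tau$ is the relative degree of the vehicles. Neither heterogeneity nor time variation removes it.

(2) For double integrators, $h\ge\tau$ and large $\gamma$, we construct an index-dependent nonlinear design whose error variance tends to zero along the string, at the rate $\ln(\gamma i)/\sqrt{\gamma i}$. It uses no additional channel and no shared randomness. This is the main result. To our knowledge, it is the first string stable design for the model of [1] with vanishing variance.

(3) We show that no design, linear or not, tolerates a smaller headway, and that none improves the average variance by more than a logarithmic factor.

Section 2 fixes the notation. Sections 3 and 4 describe the platoon and the stability requirement. Section 5 contains the results, Section 6 evaluates them on an example, and Section 7 concludes. The proofs are in the appendices.

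## 2 Notation and preliminaries

Signals are real sequences that vanish for $k<0$, and $\nabla x(k)\triangleq x(k)-x(k-1)$. We write $\|x\|_{\mathcal L_p}$ for the usual sequence norm, $\|x\|\triangleq\|x\|_{\mathcal L_2}$, and $\|x\|_{[0,n]}^2\triangleq\sum_{0\le k\le n}x(k)^2$. The expectation is $\mathcal E\{\cdot\}$. A process $x$ has mean $\mu_x(k)$ and variance $P_x(k)$.

Mutual information $I(\cdot\,;\cdot)$ is measured in nats. We use the chain rule, the data processing inequality and the following facts [13].

(a) A real random variable with second moment $v$ has differential entropy at most $\frac12\ln(2\pi e v)$, with equality for a centred Gaussian.

(b) If $\theta\sim\mathcal N(0,\sigma^2I_m)$ and $\mathcal E\{\|\hat\theta-\theta\|^2\}\le\delta m\sigma^2$, then $I(\theta;\hat\theta)\ge\frac m2\ln(1/\delta)$.

Let $B$ be the quadratic B-spline, that is, the convolution of three copies of the indicator of $[0,1]$. It satisfies $\sum_{n\in\mathbb Z} B(r-n)=1$ and $\sum_{n\in\mathbb Z} nB(r-n)=r-\frac32$ [14]. For $L\in\mathbb N$ and $x:L\mathbb Z\to\mathbb R$, define

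$$(\Pi_Lx)(r)\triangleq\sum_{t\in L\mathbb Z}x(t)\,\varphi\Big(\frac{r-t}{L}\Big),\qquad \varphi(r)\triangleq\tfrac92B(r-2)-\tfrac72B(r-3).$$

The following properties are immediate.

(c) $\Pi_Lx$ is continuously differentiable. Between consecutive multiples of $L$ it is a polynomial of degree at most two.

(d) $(\Pi_Lx)(r)$ involves only the values $x(t)$ with $r-6L<t<r-2L$.

(e) $\Pi_L$ reproduces affine functions. Moreover, $|\Pi_Lx|$ and $L^2|(\Pi_Lx)''|$ are bounded by an absolute constant times $\sup|x|$.

## 3 Platoon over additive noise channels

We use the configuration of [1]. The leader has index $0$, the followers have indices $i\ge1$, and $y_i(k)$ is the position of vehicle $i$. Follower $i$ receives

$$\tilde y_{i-1}(k)=y_{i-1}(k)+d_i(k),\qquad k\ge0.$$

Its tracking error under the time headway $h>0$ is

$$\zeta_i=y_{i-1}-Hy_i,\qquad H\triangleq1+h\nabla. \tag{2}$$

Each follower is a double integrator $\nabla^2y_i(k)=u_i(k-\tau)$, with input $u_i$ and relative degree $\tau\in\mathbb N$. The plant $1/(z-1)^2$ simulated in [1] has $\tau=2$.

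**Assumption 1.**

a) The noises $d_i(k)$, $i\ge1$, $k\ge0$, are independent and $\mathcal N(0,P_d)$, with $P_d>0$.

b) The platoon starts at rest and in formation: $y_0(0)=0$, and $y_i(k)=0$ for $i\ge1$ and $k<\tau$.

c) The leader's acceleration $a\triangleq\nabla^2y_0$ is deterministic, belongs to $\mathcal L_2$, and is unknown to the followers.

Choosing a causal law for $u_i$ is equivalent to choosing measurable maps

$$y_i(k)=f_{i,k}\big(\tilde y_{i-1}(0),\dots,\tilde y_{i-1}(k-\tau),w_i\big). \tag{3}$$

Here $w_i$ is an optional private random variable, independent of the noises and of the other $w_j$. A *design* is a family $(f_{i,k})$ that produces second-order processes. A platoon of length $N$ uses its first $N$ controllers, so a design does not depend on $N$. A design is *linear* if each $f_{i,k}$ is linear in the received samples and does not involve $w_i$.

Our lower bounds use only (3). They therefore hold for any vehicle model of relative degree at least $\tau$.

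## 4 String stability for general designs

We measure the effect of noise on follower $i$ by its peak variance, and on the first $N$ followers by the average of these peaks:

$$V_i\triangleq\sup_{a\in\mathcal L_2}\ \sup_{k\ge0}P_{\zeta_i}(k),\qquad \bar V_N\triangleq\frac1N\sum_{i=1}^NV_i.$$

**Definition 1.** A design is *$\gamma$-string stable* if $\sup_iV_i<\infty$ and

$$\|\mu_{\zeta_i}\|\le\gamma\|a\|\qquad\text{for all } i\ge1 \text{ and all } a\in\mathcal L_2.$$

This is the $\mathcal L_2$-mean $\mathcal L_\infty$-variance string stability of [1], with zero initial conditions and a linear bound on the mean. We measure the manoeuvre by the leader's acceleration, whereas [1] uses the leader's own tracking error. The two norms are equivalent for the controller simulated there.

The next lemma says that string stability forces a manoeuvre to travel along the string at no less than one vehicle per $h$ steps.

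**Lemma 1.** *Consider a $\gamma$-string stable design and let $U\triangleq H^{-1}$. For all $N$, $n$ and $k$,*

$$\|y_N-U^Ny_0\|_{[0,n]}\le\sum_{i=1}^N\|\zeta_i\|_{[0,n]},\qquad P_{y_N}(k)\le N^2\sup_iV_i. \tag{4}$$

*For the ramp $y_0(k)=k$, $k\ge0$, and every $c>h$,*

$$\lim_{N\to\infty}\|\mu_{y_N}\|_{[0,cN]}=\infty. \tag{5}$$

*In particular, $h\ge\tau$.*

## 5 Variance analysis along the string

We first bound the variance from below, for linear designs and then for all designs. Both bounds come from one observation. Since

$$\tilde y_{i-1}(k)=(Hy_i)(k)+\zeta_i(k)+d_i(k),$$

and follower $i$ already knows $(Hy_i)(k)$, the effective input of the $i$-th channel is the tracking error. A small error variance thus means a small transmit power.

### 5.1 Lower bound for linear designs

**Theorem 2.** *If a linear design is $\gamma$-string stable for some $\gamma$, then $h>\tau$ and*

$$\liminf_{N\to\infty}\bar V_N\ge\frac{P_d}{h-\tau}. \tag{6}$$

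The floor does not depend on $\gamma$, so accepting larger mean errors cannot remove it. For the LTI platoons of [1], $V_i$ is the stationary variance, and (6) bounds (1) from below. We do not claim that the constant in (6) is the best one. The proof uses an inequality version of the recursion that [12] derives, with equality, for its relaying scheme.

### 5.2 Lower bound for arbitrary designs

**Theorem 3.** *Let $\gamma\ge h(1+h)$. Every $\gamma$-string stable design satisfies*

$$\bar V_N\ge\frac{P_d}{24\sqrt{\gamma N}}\qquad\text{for all }N\ge1. \tag{7}$$

The restriction on $\gamma$ is harmless, because Definition 1 remains true when $\gamma$ is increased. The idea is that manoeuvres with frequencies below about $1/\sqrt{\gamma N}$ must reach vehicle $N$, so the links need a capacity of that order.

### 5.3 A nonlinear design

We now approach (7). Follower $i$ will track a smooth curve built from one *waypoint* every $L\approx\sqrt{\gamma i}$ steps. Each waypoint must be passed on almost without error, and with a delay of only $h$ steps per vehicle. We send its residue modulo a large integer by a few pulses at random times, which can be repeated as soon as they are seen. A very weak linear signal then identifies the waypoint within its residue class. This division into a residue and coarse side information is the binning idea of Wyner and Ziv [15], used for decentralized control in [16].

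The design has one parameter, a multiple $L_0\ge h$ of $64$. Set

$$L_b\triangleq2^bL_0,\qquad q\triangleq\sqrt{P_d/L_0}.$$

Vehicle $i$ has *level* $b$ if $4^b\le i<4^{b+1}$, and vehicle $4^b$ is the *head* of that level. The *local time* of vehicle $i$ is $k-\lceil ih\rceil$. All random choices below are private and use fresh, independent randomness.

**Waypoints.** A vehicle $i$ of level $b$ stores numbers $x_i(t)\in q\mathbb Z$ for $t\in L_b\mathbb Z$, with $x_i(t)=0$ for $t<0$. For $t\ge0$, the first follower computes

$$\frac1{2L_0-1}\sum_{k\ge1,\ |k-t|<L_0}\tilde y_0(k). \tag{8}$$

It obtains $x_1(t)$ by rounding (8) at random, without bias, to one of the two neighbouring points of $q\mathbb Z$. The other followers decode their waypoints as described below.

**Motion.** Write $L=L_b$ and $\lambda_i\triangleq(i-4^b)/(3\cdot4^b)$. The position of vehicle $i$ is

$$y_i(k)=s_i(k-ih)+o_i(k),\qquad s_i\triangleq(1-\lambda_i)\Pi_Lx_i+\lambda_i\Pi_{2L}x_i, \tag{9}$$

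where the *offset* $o_i$ carries the messages.

**Frames.** For $t\in L\mathbb Z$ with $t\ge0$, the *frame* of $x_i(t)$ consists of the local times $t+L,\dots,t+2L-1$. During this frame $k-ih\in[t+L,t+2L)$, and on that interval $s_i$ equals a polynomial $\chi$ of degree at most two.

Let $A\triangleq L/32$, which is even, and divide the frame into $8A$ *cells* of four consecutive samples. The offset is zero except possibly at the last sample of a cell. Consequently, the third difference of $y_i$ over a cell equals the offset of that cell. The offsets are as follows.

- The first $6A$ cells form six *windows*. There are two windows of $R$ cells for each $R\in\{A-1,A,A+1\}$, and their cells are labelled by $\mathbb Z/R\mathbb Z$. Each of these cells carries a bit. Its offset, called a *pulse*, is the bit times $\pm\Delta$, with a fair random sign and $\Delta^2\triangleq4000P_d\ln L$.
- The last cell carries the *marker*, which is the offset $L^{-2}\big(x_i(t)-\chi(t)\big)$.
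- The remaining cells have zero offset.

**Encoding.** A head writes $x_i(t)=qm$. For each $R$, it draws $\vartheta_R$ uniformly from $\mathbb Z/R\mathbb Z$. It sets the bit to one in cell $\vartheta_R$ of the first window and in cell $\vartheta_R+m$ of the second. All other bits are zero.

**Repeating.** In each window cell, vehicle $i+1$ detects a one if the third difference of $\tilde y_i$ exceeds $\Delta/2$ in absolute value, and a zero otherwise. Unless it is a head, it sends the detected bit in its own corresponding cell.

**Decoding.** In each window, vehicle $i+1$ picks a cell uniformly among those where it detected a one, or among all cells if there are none. For each $R$, the second label minus the first is a residue modulo $R$. The three moduli are pairwise coprime, so these residues determine a class modulo $D\triangleq A^3-A$.

The first three samples of the marker cell determine $\chi(t)$ by Lagrange extrapolation, with coefficients of size $O(L^2)$. Adding $L^2$ times the third difference over that cell gives $x_i(t)$. Vehicle $i+1$ applies this linear formula to $\tilde y_i$ and obtains

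$$\hat x=x_i(t)+\epsilon_{i+1}. \tag{10}$$

Here $\epsilon_{i+1}$ is a fixed linear combination of the four noise samples in the marker cell, with variance $O(L^4P_d)$. The vehicle sets $x_{i+1}(t)=qm'$, where $m'$ is the integer in the decoded class that is closest to $\hat x/q$. If it is a head, it then keeps only the waypoints with $t\in2L\mathbb Z$.

**Lemma 4.** *Let $h\ge\tau$. The rules above define a design of the form (3). Let $i_0=4^b$ and $L=L_b$. There is an absolute constant $C$ such that, for every leader trajectory:*

1. *For $i_0\le i\le4i_0$ and $t\in L\mathbb Z$, the difference $x_i(t)-x_{i_0}(t)$ has zero mean and variance at most $CP_d/L$.*
2. *Every pulse of a vehicle of level $b$ has zero mean and variance at most $CP_d(\ln L)/L$.*

It matters that the decoding errors have mean exactly zero. A persistent bias, however small, would make the $\mathcal L_2$ norm of the mean tracking error infinite. We can now state the main result.

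**Theorem 5.** *Let Assumption 1 hold and let $h\ge\tau$. There are constants $\gamma_0\ge h(1+h)$ and $C$, depending only on $h$, with the following property. For each $\gamma\ge\gamma_0$, the parameter $L_0$ can be chosen so that*

$$\|\mu_{\zeta_i}\|_{\mathcal L_p}\le\gamma\|a\|_{\mathcal L_p},\qquad P_{\zeta_i}(k)\le CP_d\,\frac{\ln(\gamma i)}{\sqrt{\gamma i}} \tag{11}$$

*for every leader trajectory and all $i\ge1$, $k\ge0$ and $1\le p\le\infty$. The control inputs $u_i$ satisfy the same two bounds. In particular, the design is $\gamma$-string stable and $V_i\to0$.*

Lemma 1, Theorem 3 and the inequality $\sum_{i\le N}i^{-1/2}\le2\sqrt N$ now give the following.

**Corollary 6.** *Under Assumption 1, a design that is $\gamma$-string stable for some $\gamma$ exists if and only if $h\ge\tau$. In that case, for all $\gamma\ge\gamma_0$ and $N\ge1$,*

$$\frac{P_d}{24\sqrt{\gamma N}}\ \le\ \inf\bar V_N\ \le\ 2CP_d\,\frac{\ln(\gamma N)}{\sqrt{\gamma N}},$$

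*where the infimum is over all $\gamma$-string stable designs. For each $\gamma$, one design attains the upper bound for all $N$.*

**Remark 1.** The gap between Theorems 2 and 5 is not caused by the variables $w_i$. The design never uses the sample $\tilde y_{i-1}(0)=d_i(0)$. Follower $i$ can generate all its random choices from this continuous random variable, which turns (3) into a deterministic map with the same statistics.

**Remark 2.** The variance in (11) depends on the position of $k$ within a frame. We therefore do not claim the convergence in $k$ that mean square string stability [1] requires. We obtain instead $\lim_{i\to\infty}\sup_kP_{\zeta_i}(k)=0$. The pulses become rarer along the string, but their amplitude grows like $\sqrt{P_d\ln(\gamma i)}$. Thus the mean and variance conditions do not by themselves bound the peak errors.

## 6 Example

Take the vehicle $1/(z-1)^2$ and the variance $P_d=0.6$ used in [1], so that $\tau=2$. The controller in [1] is string stable for $h=3.2$ and string unstable for $h=2.4$. The table lists what our results give for $\liminf_N\bar V_N$.

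| Headway | Any string stable linear design | Design of Section 5.3 |
|---|---|---|
| $h=3.2$ | at least $0.5$ | $0$ |
| $h=2.4$ | at least $1.5$ | $0$ |
| $h=2$ | none exists | $0$ |

For $h<2$, no design is string stable. The last column is an asymptotic statement. The constants in Theorem 5 are very large and have not been optimized, so we do not propose the design for platoons of practical length.

## 7 Conclusions and future work

For a platoon that starts in formation and follows its leader over Gaussian channels, a positive limiting variance is unavoidable with linear control. Index-dependent nonlinear control removes it at every headway that causality allows. For large gain $\gamma$, the best average variance over $N$ vehicles is $P_d/\sqrt{\gamma N}$, up to constants and a logarithmic factor.

We do not know whether the logarithm is necessary. Other open cases are identical time-invariant nonlinear controllers, the initial-condition terms in the definition of [1], and disturbances acting on the followers.

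## A Proof of Lemma 1

The impulse response of $U$ is $\frac1{1+h}\big(\frac h{1+h}\big)^k$, a probability distribution with mean $h$. Hence that of $U^N$ is a probability distribution with mean $hN$. By (2), $y_i=U(y_{i-1}-\zeta_i)$, and so

$$y_N=U^Ny_0-\sum_{i=1}^NU^{N-i+1}\zeta_i. \tag{A.1}$$

Both inequalities in (4) follow from the triangle inequality, applied to $\|\cdot\|_{[0,n]}$ and to standard deviations.

For the ramp, $\|a\|=1$, and Jensen's inequality gives $(U^Ny_0)(k)\ge\max(k-hN,0)$. Taking means in (A.1),

$$\|\mu_{y_N}\|_{[0,cN]}\ge\Big(\sum_{hN\le k\le cN}(k-hN)^2\Big)^{1/2}-\gamma N.$$

The first term has order $N^{3/2}$, which proves (5).

Finally, by (3) and $y_0(0)=0$, the position $y_N(k)$ does not depend on the leader's trajectory when $k\le\tau N$. Its mean is then the mean obtained for $a=0$, which is zero by (A.1) and Definition 1. If $\tau>h$, this contradicts (5) with $c=\tau$. ∎

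## B Proof of Theorem 2

Let $\mathcal H$ be the space of finite linear combinations of the noises, with inner product $\langle X,Y\rangle=\mathcal E\{XY\}$ and norm $|\cdot|$. In this proof, signals denote those of the platoon with the leader at rest, so they belong to $\mathcal H$.

Define a linear functional $F$ on $\mathcal H$ by $F(d_1(k))=k$ and $F(d_i(k))=0$ for $i\ge2$. For the followers, the ramp amounts to replacing $d_1(k)$ by $k+d_1(k)$. Hence $F(y_N(k))$ is the mean position of vehicle $N$ under the ramp.

Let $\mathcal H_i(k)$ be the span of $\tilde y_{i-1}(0),\dots,\tilde y_{i-1}(k)$. Let $J_i(k)$ be the squared norm of $F$ restricted to $\mathcal H_i(k)$, with $J_i(k)=0$ for $k<0$. Then $J_1(k)\le k^3/P_d$ for $k\ge0$.

*One link.* Fix $i\ge2$ and $k\ge0$. Let $g\in\mathcal H_{i-1}(k-\tau)$ represent $F$ on that space, so that $|g|^2=J_{i-1}(k-\tau)$. For $l\le k$ we have $y_{i-1}(l)\in\mathcal H_{i-1}(k-\tau)$ and $\langle g,d_i(l)\rangle=0=F(d_i(l))$. Therefore $F=\langle g,\cdot\rangle$ on $\mathcal H_i(k)$. In particular, $J_i(k)\le J_{i-1}(k-\tau)$.

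Let $g'$ and $y'$ be the components of $g$ and $y_{i-1}(k)$ orthogonal to $\mathcal H_i(k-1)$. Then

$$|g'|^2=J_{i-1}(k-\tau)-J_i(k-1).$$

Since $(Hy_i)(k)\in\mathcal H_i(k-1)$, we also have $|y'|^2\le|\zeta_i(k)|^2\le V_i$. The orthogonal complement of $\mathcal H_i(k-1)$ in $\mathcal H_i(k)$ is spanned by $y'+d_i(k)$, and $d_i(k)$ is orthogonal to $g'$ and $y'$. Thus

$$J_i(k)-J_i(k-1)=\frac{\langle g',y'\rangle^2}{|y'|^2+P_d}\le\frac{V_i}{V_i+P_d}\big(J_{i-1}(k-\tau)-J_i(k-1)\big). \tag{B.1}$$

*The string.* For $0<x<1$, put $\hat J_i\triangleq\sum_kJ_i(k)x^k$. This is finite because $J_i(k)\le J_1(k)$. Multiplying (B.1) by $x^k$ and summing gives

$$\hat J_i\le\frac{x^\tau V_i}{V_i+(1-x)P_d}\,\hat J_{i-1}. \tag{B.2}$$

Suppose that $h\le\tau$ or that (6) fails. In either case there are numbers $v>\liminf_N\bar V_N$ and $c$ such that $h<c<\tau+P_d/v$. The function

$$\rho(x)\triangleq\frac{x^{\tau-c}\,v}{v+(1-x)P_d}$$

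satisfies $\rho(1)=1$ and $\rho'(1)=\tau-c+P_d/v>0$. We may therefore fix $x\in(0,1)$ with $\rho(x)<1$.

For infinitely many $N$, the average of $V_2,\dots,V_N$ is at most $v$. The factor in (B.2) is concave and increasing in $V_i$. For these $N$, the arithmetic–geometric mean inequality and Jensen's inequality give

$$\sum_{k\le cN}J_N(k)\le x^{-cN}\hat J_N\le x^{-c}\rho(x)^{N-1}\hat J_1.$$

Since $y_N(k)\in\mathcal H_N(k)$, (4) yields $F(y_N(k))^2\le J_N(k)N^2\sup_iV_i$. Hence $\sum_{k\le cN}F(y_N(k))^2$ tends to zero along a subsequence. This contradicts (5). ∎

## C Proof of Theorem 3

Fix $N$ and $v>\bar V_N$. Lemma 1 gives $h\ge1$, so $\gamma\ge2$, and

$$\ell\triangleq\big\lceil\sqrt{115\gamma N}\,\big\rceil\le12\sqrt{\gamma N}.$$

*A family of manoeuvres.* Let $\psi(t)\triangleq\sqrt{8/(3\ell)}\,\sin^2(\pi t/\ell)$ on $[0,\ell]$, and let $\psi=0$ elsewhere. Then

$$\sum_k\psi(k)^2=1,\qquad \int(\psi'')^2=\frac{16\pi^4}{3\ell^4}\le\Big(\frac{23}{\ell^2}\Big)^2.$$

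For $\theta\in\mathbb R^m$, set $y_0(t)=\sum_{l=0}^{m-1}\theta_l\psi(t-l\ell)$. The difference $\nabla^2y_0(k)$ is the average of $y_0''$ with weight $\max(0,1-|t-k+1|)$, and these weights sum to one over $k$. By Jensen's inequality, $\|a\|^2\le\int(y_0'')^2$. Hence

$$\|y_0\|=\|\theta\|,\qquad\|a\|\le\frac{\|\theta\|}{5\gamma N}. \tag{C.1}$$

On the unit circle, $|H(z)|^2=1+h(1+h)|1-z^{-1}|^2$, so $|U(z)|^{2N}\ge1-\gamma N|1-z^{-1}|^2$. Parseval's identity and the Cauchy–Schwarz inequality give

$$\|U^Ny_0\|^2\ge\|y_0\|^2-\gamma N\|y_0\|\|a\|\ge\tfrac45\|\theta\|^2.$$

Choose $n_0$, independent of $m$, such that the impulse response of $U^N$ has mass at most $1/4$ beyond $n_0$. Put $n=m\ell+n_0$. The part of $U^Ny_0$ after time $n$ has norm at most $\|\theta\|/4$, and so $\|U^Ny_0\|_{[0,n]}\ge\|\theta\|/2$.

Let $\hat\theta$ be the least squares estimate obtained by fitting $U^Ny_0$ to $y_N$ on $[0,n]$. By (4),

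$$\|\hat\theta-\theta\|\le2\sum_{i=1}^N\|\zeta_i\|_{[0,n]}. \tag{C.2}$$

*Information required.* Let $\theta\sim\mathcal N(0,\sigma^2I_m)$ be independent of the noises and of the $w_i$, with $m\sigma^2=25N^2(n+1)v$. Conditioning on $\theta$ and using Definition 1 and (C.1),

$$\frac1N\sum_{i=1}^N\mathcal E\{\|\zeta_i\|_{[0,n]}^2\}\le(n+1)v+\gamma^2\mathcal E\{\|a\|^2\}\le2(n+1)v. \tag{C.3}$$

By (C.2), $\mathcal E\{\|\hat\theta-\theta\|^2\}\le8N^2(n+1)v=\frac8{25}m\sigma^2$. Property (b) gives $I(\theta;\hat\theta)\ge m/2$.

*Information available.* By (C.3), some $i\le N$ satisfies $\mathcal E\{\|\zeta_i\|^2_{[0,n]}\}\le2(n+1)v$. Write $Y_k\triangleq(w_i,\tilde y_{i-1}(0),\dots,\tilde y_{i-1}(k))$. Then $\theta\to Y_n\to\hat\theta$ is a Markov chain.

The value $(Hy_i)(k)$ is a function of $Y_{k-1}$. Hence the entropy of $\tilde y_{i-1}(k)$ given $Y_{k-1}$ is at most the entropy of $\zeta_i(k)+d_i(k)$, a sum of independent terms. Its entropy given $(Y_{k-1},\theta)$ is at least that of $d_i(k)$. By the chain rule and property (a),

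$$I(\theta;Y_n)\le\sum_{k=0}^n\frac12\ln\Big(1+\frac{\mathcal E\{\zeta_i(k)^2\}}{P_d}\Big)\le\frac{(n+1)v}{P_d}.$$

Therefore $v\ge mP_d/(2(n+1))$. Letting $m\to\infty$ and then $v\downarrow\bar V_N$ gives $\bar V_N\ge P_d/(2\ell)$, which implies (7). ∎

## D Proof of Lemma 4

In this appendix, $C$ denotes positive absolute constants.

*Causality.* Since $h\ge\tau$ and $\tau$ is an integer, $\lceil(i+1)h\rceil-\lceil ih\rceil\ge\tau$ for all $i\ge0$. Thus (3) allows the position of vehicle $i+1$ at local time $n$ to depend on everything sent by vehicle $i$ up to its own local time $n$. This covers the repetition of bits.

The waypoint $x_1(t)$ is available at local time $t+L_0-1$, before its frame begins. If vehicle $i$ has level $b$, then $x_{i+1}(t)$ is available at local time $t+2L-1$. A vehicle that is not a head first needs this waypoint at that time, for its marker. A new head first needs it at time $t+2L$, when its own frame begins. By property (d), the curve in (9) does not use it before time $t+2L$. Finally, every follower stays at zero before its first frame, so Assumption 1 b) holds.

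*Detection.* Fix a frame of level $b$. Whatever values the waypoints take, the third difference received in a window cell is the pulse plus an $\mathcal N(0,20P_d)$ variable. Each bit therefore passes through the same binary channel, independently over cells and links. The error probability of that channel is at most

$$2\exp\big(-\Delta^2/(160P_d)\big)=2L^{-25}. \tag{D.1}$$

*Symmetry.* Condition on $m=x_{i_0}(t)/q$ and on the three $\vartheta_R$. These are independent of the noises, signs and decoding choices used to pass the frame from vehicle $i_0$ to vehicle $4i_0$.

In one window, let $\delta_i\in\mathbb Z/R\mathbb Z$ be the label picked by vehicle $i$ minus the label marked by the head. Detection, repetition and picking treat all cells alike. Reflecting the labels about the marked one shows that $(\delta_i)_{i_0<i\le4i_0}$ and its negative have the same law.

The six windows are conditionally independent, and the Chinese remainder map is additive. Hence the class decoded by vehicle $i$ is $m+E_i$ modulo $D$, where the vector $(E_i)$ has a symmetric law. This vector is independent of the centred Gaussian vector $(\epsilon_i)$ in (10), which involves other noise samples.

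Put $e_i\triangleq x_i(t)-x_{i_0}(t)$. Then $e_{i_0}=0$, and

$$e_i\ \text{ is the point of }\ q(E_i+D\mathbb Z)\ \text{ closest to }\ e_{i-1}+\epsilon_i. \tag{D.2}$$

Ties have probability zero. Changing the signs of all $E_i$ and $\epsilon_i$ changes the signs of all $e_i$. Each $e_i$ therefore has a symmetric law.

*Variance of the waypoints.* The frame crosses $3\cdot4^b\le L^2$ links. Also, $A^3/2\le D\le A^3$ and $P_d/L\le q^2\le P_d$, so

$$L^{5/2}\sqrt{P_d}/C\le qD\le L^3\sqrt{P_d}.$$

Let $\mathcal B$ be the event that, on one of these links, a bit of the frame is misdetected or $|\epsilon_i|\ge qD/2$. Since $\epsilon_i$ has variance at most $CL^4P_d$, (D.1) gives

$$\Pr(\mathcal B)\le2L^3L^{-25}+2L^2e^{-L/C}\le CL^{-22}.$$

Outside $\mathcal B$, all $E_i$ vanish, and (D.2) gives $e_i=0$. In every case $|e_i-e_{i-1}|\le|\epsilon_i|+qD/2$, so $\mathcal E\{e_i^4\}^{1/4}\le CL^5\sqrt{P_d}$. By the Cauchy–Schwarz inequality,

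$$\mathcal E\{e_i^2\}\le\mathcal E\{e_i^4\}^{1/2}\Pr(\mathcal B)^{1/2}\le CP_d/L.$$

Together with the symmetry, this proves the first claim. For $t<0$ the claim is trivial.

*Variance of the pulses.* A pulse has zero mean because of its independent sign. A given bit of the head equals one with probability at most $1/(A-1)\le64/L$. The other vehicles of the level send the same bit outside $\mathcal B$. The variance is therefore at most $\Delta^2(64/L+CL^{-22})\le CP_d(\ln L)/L$. ∎

## E Proof of Theorem 5

In this appendix, $C$ denotes constants that depend only on $h$.

*Waypoints.* Let $\bar x(t)$ be the average of $y_0(k)$ over $|k-t|<L_0$. By (8), $x_1(t)$ has mean $\bar x(t)$ and variance at most $P_d/(2L_0-1)+q^2/4\le2q^2$. This also holds for $t<0$, where $x_1(t)=\bar x(t)=0$. Apply Lemma 4 level by level and add standard deviations. Since $\sum_bL_b^{-1/2}\le CL_0^{-1/2}$, every waypoint of every vehicle satisfies

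$$\mathcal E\{x_i(t)\}=\bar x(t),\qquad\operatorname{Var}x_i(t)\le CP_d/L_0. \tag{E.1}$$

*Stencils.* Fix $i$ and $k$, and put $r=k-ih$. For $i\ge2$, let $b$ be the level of vehicle $i-1$. For $i=1$, let $b=0$. Write $L=L_b$ and $i_0=4^b=L^2/L_0^2$. Then $i_0\le i\le4i_0$, that is,

$$L_0\sqrt i/2\le L\le L_0\sqrt i. \tag{E.2}$$

A *stencil of weight $\kappa$* is a functional $\Lambda x=\sum_tc(t)x(t)$ with deterministic coefficients, supported on the integers with $|t-r|\le CL$, and such that $\sum_t|c(t)|\le\kappa$. It is *balanced* if it vanishes on affine sequences.

For $t\ge t_0$, the sequence $y_0(t)$ differs from an affine sequence by $\sum_{l=t_0+2}^t(t-l+1)a(l)$. Moreover, the averaging that defines $\bar x$ preserves affine sequences and does not increase weights. A balanced stencil of weight $CL_0^2/L^2$ therefore satisfies

$$|\Lambda y_0|+|\Lambda\bar x|\le\frac{CL_0^2}{L}\sum_{|l-r|\le CL}|a(l)|. \tag{E.3}$$

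When such a stencil is applied to the waypoints of a vehicle, (E.1) shows that the result has mean $\Lambda\bar x$ and variance at most

$$C(L_0/L)^4P_d/L_0\le CP_d/L. \tag{E.4}$$

By (2) and (9),

$$\zeta_i(k)=\big[s_{i-1}(r+h)-(1+h)s_i(r)+hs_i(r-1)\big]+\big[o_{i-1}(k)-(1+h)o_i(k)+ho_i(k-1)\big]. \tag{E.5}$$

For $i=1$, we read $s_0(r+h)=y_0(k)$ and $o_0=0$. We treat the two brackets separately.

*The curves for $i\ge2$.* Let $Q_\lambda\triangleq(1-\lambda)\Pi_L+\lambda\Pi_{2L}$. Put $\lambda=\lambda_{i-1}$ and $\lambda'=\lambda+1/(3i_0)$. Then $s_{i-1}=Q_\lambda x_{i-1}$ and $s_i=Q_{\lambda'}x_i$. This includes the case $i=4i_0$, in which $\lambda'=1$.

Replace $x_{i-1}$ and $x_i$ by $x\triangleq x_{i_0}$ in the first bracket of (E.5). By Lemma 4 and property (e), this changes the bracket by a term with zero mean and variance at most $CP_d/L$. With $g=Q_{\lambda'}x$, the bracket becomes

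$$\frac{(\Pi_Lx-\Pi_{2L}x)(r+h)}{3i_0}+\big[g(r+h)-(1+h)g(r)+hg(r-1)\big].$$

Both terms vanish when $x$ is affine. The first has weight at most $C/i_0=CL_0^2/L^2$. By Taylor's formula, the second is bounded by $\frac12h(1+h)\sup|g''|$, so it has weight at most $C/L^2$. Thus (E.3) and (E.4) apply.

*The curve for $i=1$.* Here $L=L_0$ and $s_1=\Pi_Lx_1$. The mean of the first bracket is

$$y_0(k)-(1+h)(\Pi_L\bar x)(k-h)+h(\Pi_L\bar x)(k-h-1).$$

This is a balanced stencil of weight $C$ applied to $y_0$, so (E.3) applies. By (E.1), the variance is at most $CP_d/L$.

*The offsets.* The time index determines whether each offset in (E.5) is zero, a pulse or a marker. Its frame has length $L'\in\{L,2L\}$. By Lemma 4, a pulse has zero mean and variance at most $CP_d(\ln L)/L$.

For a marker sent by vehicle $j\in\{i-1,i\}$, quadratic extrapolation gives

$$\chi(t)=6s_j(t+L')-8s_j(t+\tfrac32L')+3s_j(t+2L').$$

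By properties (d) and (e), the marker $(x_j(t)-\chi(t))/L'^2$ is a balanced stencil of weight $C/L^2$ applied to $x_j$. Again (E.3) and (E.4) apply.

*Conclusion.* Adding the means and the standard deviations of these terms,

$$|\mu_{\zeta_i}(k)|\le\frac{CL_0^2}{L}\sum_{|l-k+ih|\le CL}|a(l)|,\qquad P_{\zeta_i}(k)\le CP_d\frac{\ln L}{L}. \tag{E.6}$$

The same bounds hold for $u_i(k-\tau)=\nabla^2y_i(k)$. Indeed, the second difference of $s_i$ is a balanced stencil of weight $C/L^2$ applied to $x_i$, and the offsets are treated as before.

By Young's convolution inequality, (E.6) gives $\mathcal L_p$ gains of at most $C_1L_0^2$ for all $p$, where $C_1\ge1$ depends only on $h$. Put $\gamma_0\triangleq C_1(64\lceil h\rceil)^2$, which exceeds $h(1+h)$. For $\gamma\ge\gamma_0$, let $L_0$ be the largest multiple of $64$ with $C_1L_0^2\le\gamma$. Then $L_0\ge h$ and $L_0\ge\frac12\sqrt{\gamma/C_1}$. By (E.2), $\sqrt{\gamma i}/C\le L\le\sqrt{\gamma i}$, and (E.6) yields (11). ∎

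## References

[1] F. J. Vargas, M. A. Gordon, A. A. Peters and A. I. Maass. On stochastic string stability with applications to platooning over additive noise channels. arXiv:2403.05718, 2024.

[2] M. A. Gordon, F. J. Vargas, A. A. Peters and A. I. Maass. Platoon stability conditions under inter-vehicle additive noisy communication channels. *IFAC-PapersOnLine*, 53(2), 2020.

[3] P. Seiler, A. Pant and K. Hedrick. Disturbance propagation in vehicle strings. *IEEE Trans. Automatic Control*, 49(10), 2004.

[4] R. H. Middleton and J. H. Braslavsky. String instability in classes of linear time invariant formation control with limited communication range. *IEEE Trans. Automatic Control*, 55(7), 2010.

[5] A. Farnam and A. Sarlette. Towards a comprehensive impossibility result for string stability. arXiv:1804.04858, 2018.

[6] R. Pates. Exploiting heterogeneity in the decentralised control of platoons. arXiv:2406.07271, 2024.

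[7] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM J. Control*, 6(1), 1968.

[8] S. Mitter and A. Sahai. Information and control: Witsenhausen revisited. In *Learning, Control and Hybrid Systems*. Springer, 1999.

[9] G. M. Lipsa and N. C. Martins. Optimal memoryless control in Gaussian noise: a simple counterexample. *Automatica*, 47(3), 2011.

[10] Y. Polyanskiy and Y. Wu. Dissipation of information in channels with input constraints. arXiv:1405.3629, 2014.

[11] S. Rajagopalan and L. Schulman. A coding theorem for distributed computation. In *Proc. 26th ACM Symposium on Theory of Computing*, 1994.

[12] E. Domanovitz, A. Khina, T. Philosof and Y. Kochman. Information velocity of cascaded Gaussian channels with feedback. arXiv:2311.14223, 2023.

[13] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[14] C. de Boor. *A Practical Guide to Splines*. Springer, 1978.

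[15] A. D. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Information Theory*, 22(1), 1976.

[16] P. Grover and A. Sahai. Implicit and explicit communication in decentralized control. arXiv:1010.4854, 2010.
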